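# The Size of Functorial Translations of Node-and-Choice Forms, with an Exponential Lower Bound for Perfect-Information Forms with Few Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streufert 2019 shows that neither absentmindedness nor imperfect information can be removed from an extensive form by an isomorphism. This paper determines how far those two results survive when isomorphisms are replaced by arbitrary *translations*, that is, by functors which send non-isomorphic forms to non-isomorphic forms.

The second result can be made exponential. Every translation into perfect-information forms with a bounded, or merely sublinear, number of players sends some form of size at most $N$ to a form with $2^{\Omega(N)}$ nodes. This already holds for three-move, two-player forms with perfect recall, and it persists when the target may carry ordinal preferences. A one-player translation with $2^{O(N)}$ nodes shows that the bound is optimal up to the constant in the exponent.

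The first result has no such strengthening. The whole category of forms embeds fully, at linear cost, into the choice-set forms.

*Keywords:* extensive form, perfect information, functor, lower bound. *AMS Classification:* 91A70, 91A18.

## 1. Introduction

### 1.1. Three levels of generality

Streufert 2019 (henceforth "SF") introduces the category **NCF** of node-and-choice forms and sorts its subcategories into three levels. [1] At the top are all forms. Up to isomorphism, these are the forms whose nodes are sequences of past choices. [2] In the middle are the forms with no-absentmindedness. Up to isomorphism, these are the forms whose nodes are sets of past choices, which constitute the subcategory **CsetF**. [3] At the bottom are the forms with perfect information, which constitute $\mathbf{NCF_p}$.

SF Corollaries 3.5 and 4.4 show that both steps are strict: each higher level contains a form with no isomorph at the next level down. SF takes such a result to show that a property is a real restriction and not a matter of notation.

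### 1.2. Motivation

An isomorphism cannot add even one node. So those corollaries leave open whether a lower level can represent a higher one by using somewhat larger forms.

To pose that question, I ask only two things of a translation. It must be a functor, so that it translates the morphisms between forms as well as the forms. And it must keep non-isomorphic forms non-isomorphic. It need not be full, faithful, or computable, and its output need not resemble its input. A lower bound against such translations thus covers a very wide class of constructions.

### 1.3. Results

The *size* of a form is its number of nodes plus its number of players. Its *linkage* is its number of players plus the number of its choices that are feasible at more than one node.

Theorem 3.1 is the main result. It concerns signalling forms, which have two players, three moves, and perfect recall. Every translation of these forms produces, from inputs of size at most $N$, either linkage $\Omega(N)$ or $2^{\Omega(N)}$ nodes. Under perfect information, linkage is just the number of players. Hence translating into perfect information with $o(N)$ players has exponential cost (Corollary 3.2). Theorem 3.3 shows that storing data in the target players' ordinal preferences does not avoid this cost.

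Both alternatives are attained, up to constants. Theorem 4.2 translates all finite forms into one-player perfect-information forms with $2^{O(N)}$ nodes. Theorem 4.3 gives full embeddings of linear size as soon as the target allows either two-node information sets or linearly many players. In particular, **NCF** embeds fully into **CsetF** at linear cost. So with a bounded number of players, SF's first step costs a constant factor and its second costs $2^{\Theta(N)}$.

The lower bound uses morphisms that are not injective, and Proposition 5.2 shows that it must. The constructions are structural encodings, and are not claimed to preserve equilibria.

### 1.4. Earlier work

The closest results are the two SF corollaries and their counterparts for games. Streufert 2020 and Streufert 2021 show that no-absentmindedness and perfect information are isomorphically invariant in the categories **NCG** and **Gm**. I know of no earlier size bound for arbitrary functors on any of these categories. Conversions which simplify information while preserving strategic content, such as those of Reif 1984 and Gimbert, Paul, and Srivathsan 2025, address a different requirement.

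The lower bound borrows two ideas from finite model theory. [1] The hard instances are a variant of the parity construction of Cai, Fürer, and Immerman 1992, and Lemma A.4 uses their device of moving a parity defect along a path. [2] The plan of showing that small objects have small "supports", and that small supports cannot detect parity, appears in Dawar, Richerby, and Rossman 2008, Anderson and Dawar 2017, and Dawar and Wilsenach 2020.

Those papers obtain supports from permutations acting on sets or circuits built over the input. That method is unavailable here, because a translation may send every automorphism to an identity. I obtain supports from idempotent morphisms instead, in the spirit of the study of set functors in Trnková 1969, and I bound them by applying the translation to a larger form.

Theorem 4.2 is a finite relative of the coding of structures by trees in Friedman and Stanley 1989. Theorem 4.3 uses the edge-replacement method for full embeddings described in Pultr and Trnková 1980.

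### 1.5. Organization

Section 2 recalls **NCF** and defines translations. Section 3 states the lower bound, and Section 4 states the matching constructions. Section 5 examines two hypotheses and lists open questions. Appendix A proves the lower bound, and Appendix B proves the constructions.

## 2. Forms and Translations

### 2.1. Objects

The following restates SF Section 2.1. A *preform* consists of a rooted tree $T$ of at least two *nodes* and a set $C$ of *choices*. Each node $t$ is at a finite distance $k(t)$ from the root $t^o$, called its *stage*. Each nonroot node $t$ has a predecessor $p(t)\in T$ and a previous choice $q(t)\in C$, and the pair $(p(t),q(t))$ determines $t$. Call $t$ a *child* of $p(t)$, and say that $q(t)$ is *feasible* at $p(t)$. Nodes with children are *decision nodes*, and the others are *terminal*.

For each choice, the set of nodes at which it is feasible is an *information set*. These sets are required to be nonempty, and any two must be equal or disjoint.

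A *form* $\Phi$ adds a set $I$ of *players* and divides $C$ into disjoint, possibly empty, sets $(C_i)_{i\in I}$. All choices feasible at a decision node must belong to one player, its *mover*. A preform can be regarded as a one-player form.

A form has *no-absentmindedness* iff no node precedes another node of its own information set. It has *perfect information* iff all its information sets are singletons. It is a *choice-set form* iff its nodes are finite sets, its root is empty, and $t=p(t)\cup\{q(t)\}$ at each nonroot $t$. In a form with no-absentmindedness, replacing each node by its set of past choices yields an isomorphic choice-set form (SF Theorems 3.2 and 4.2).

Let $|\Phi|=|T|+|I|$ be the *size* of $\Phi$, and call $\Phi$ *finite* iff its size is finite. Call a choice *shared* iff it is feasible at two or more nodes. The *linkage* of $\Phi$ is
$$\ell(\Phi)=|I|+|\{c\in C\mid c\text{ is shared}\}|.$$

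### 2.2. Morphisms

A *morphism* $\Phi\to\Phi'$ consists of functions $\iota:I\to I'$, $\tau:T\to T'$, and $\delta:C\to C'$ such that

- [M1] for each nonroot $t$, the node $\tau(t)$ is nonroot, $p'(\tau(t))=\tau(p(t))$, and $q'(\tau(t))=\delta(q(t))$, and
- [M2] $\delta(C_i)\subseteq C'_{\iota(i)}$ for each $i$.

This defines **NCF**. Omitting players defines the category **NCP** of preforms, with its subcategories **CsetP** and $\mathbf{NCP_p}$.

Two facts from SF will be used. A morphism is an isomorphism iff $\iota$, $\tau$, and $\delta$ are bijections (SF Theorem 2.4). Also, a morphism increases every stage by the same number $k'(\tau(t^o))\geq0$ (SF Proposition 2.2(n)). Call that number its *shift*.

If $\Phi$ has perfect information, then $q$ is a bijection from the nonroot nodes onto $C$. In that case any $\iota$ and $\tau$ which preserve predecessors and movers determine a morphism. In particular, one-player perfect-information forms amount to rooted trees, with the predecessor-preserving maps as morphisms.

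### 2.3. Translations

Let **A** be a subcategory of **NCF** or **NCP**. A *translation* of **A** is a functor $G$ on **A** such that $G\Phi$ and $G\Phi'$ are non-isomorphic whenever the forms (or preforms) $\Phi$ and $\Phi'$ are non-isomorphic. A *full embedding* is a full and faithful functor. Every full embedding is a translation, and every restriction of a translation is a translation.

## 3. The Subcategory of Signalling Forms

### 3.1. Objects and morphisms

A *triple system* is a finite nonempty collection $Y$ of three-element sets. The elements of those sets are its *messages*. A *homomorphism* $f:Y\to Y'$ is a function on messages which carries each triple of $Y$ onto a triple of $Y'$.

In the *signalling form* $J(Y)$, player 1 selects a triple $a\in Y$ and then a message $m\in a$. Player 2 observes only $m$ and selects a reply $y\in\{0,1\}$. Formally, player 1 has the choices $a$ and $(a,m)$, player 2 has the choices $(m,y)$, and these three kinds of choices are kept distinct. The nodes are the sets
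$$\{\},\qquad\{a\},\qquad\{a,(a,m)\},\qquad\{a,(a,m),(m,y)\}.$$
Thus $J(Y)$ is a choice-set form with perfect recall, and
$$|J(Y)|=10|Y|+3.\tag{1}$$

A homomorphism $f$ induces a morphism $J(f)$, which fixes the players and replies and applies $f$ to triples and messages. Let **Sig** be the subcategory of **CsetF** consisting of the forms $J(Y)$ and the morphisms $J(f)$.

### 3.2. The lower bound

**Theorem 3.1.** *There is an absolute constant $\varepsilon>0$ such that every translation $G:\mathbf{Sig}\to\mathbf{NCF}$ satisfies at least one of the following.*

*(a) For all sufficiently large $N$, some signalling form $\Phi$ has $|\Phi|\leq N$ and $\ell(G\Phi)\geq\varepsilon N$.*

*(b) For all sufficiently large $N$, some signalling form $\Phi$ has $|\Phi|\leq N$ while $G\Phi$ has at least $2^{\varepsilon N}$ nodes.* (Proof A.6.)

**Corollary 3.2.** *(a) Let $G$ translate the finite **CsetP** preforms into $\mathbf{NCP_p}$. Then, for all sufficiently large $N$, it sends some preform with at most $N$ nodes to a preform with at least $2^{\varepsilon N}$ nodes.*

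*(b) Let $G$ translate a subcategory containing **Sig** into $\mathbf{NCF_p}$. Suppose signalling forms of size at most $N$ are sent to forms with $o(N)$ players. Then $G$ satisfies Theorem 3.1(b).* (Proof here.)

*Proof.* (b). A perfect-information form has no shared choices, so its linkage is its number of players. Hence the restriction of $G$ to **Sig** violates Theorem 3.1(a).

(a). The preform of $J(Y)$ determines $Y$ up to isomorphism. Indeed, its stage-1 nodes are the triples, its stage-2 information sets are the messages, and $m\in a$ iff the node $\{a\}$ has a child in the information set of $m$. So forgetting players, applying $G$, and regarding the result as a one-player form is a translation of **Sig**. Apply (b). □

### 3.3. More about preferences

A perfect-information game can carry a great deal of data in its payoffs. One might therefore hope to record the lost information sets there.

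Let a *finite game* be a finite form together with a total preorder $\precsim_i$ on its terminal nodes for each player $i$. Let a game morphism be a form morphism which sends terminal nodes to terminal nodes and satisfies
$$z\precsim_i z'\ \Rightarrow\ \tau(z)\precsim'_{\iota(i)}\tau(z').$$
This follows the ordinal treatment of preferences in Streufert 2021. The linkage of a game is that of its form. Note that a translation into games may send non-isomorphic forms to games which differ only in their preferences.

**Theorem 3.3.** *Theorem 3.1 also holds, with the same $\varepsilon$, for translations from **Sig** into the category of finite games.* (Proof A.7.)

## 4. Translations That Attain the Bound

### 4.1. Forms as relational structures

Let a *structure* be a set with four nonempty binary relations $R_1,\dots,R_4$ such that each element occurs in some related pair. A *homomorphism* of structures is a function which preserves each relation. For a form $\Phi$, let $U(\Phi)$ be the disjoint union $I\sqcup C\sqcup T$ with
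$$\begin{aligned}
R_1&=\{(i,i)\mid i\in I\}, & R_2&=\{(i,c)\mid c\in C_i\},\\
R_3&=\{(q(t),t)\mid t\neq t^o\}, & R_4&=\{(p(t),t)\mid t\neq t^o\}.
\end{aligned}$$

**Lemma 4.1.** *$U$ is a full embedding of **NCF** into structures. If $|\Phi|=N$ is finite, then $U(\Phi)$ has at most $2N$ elements and $\sum_j|R_j|\leq3N$.* (Proof here.)

*Proof.* The players are the elements occurring in $R_1$, the choices are the second coordinates in $R_2$, and the nodes are the elements occurring in $R_4$. So a homomorphism splits into functions $\iota$, $\delta$, and $\tau$. Preserving $R_3$ and $R_4$ is then [M1], preserving $R_2$ is [M2], and preserving $R_1$ is automatic. The bounds follow from $|C|<|T|$. □

### 4.2. One player and perfect information

**Theorem 4.2.** *There is a faithful translation of all finite forms into one-player perfect-information forms which sends each form of size $N$ to a form with $O(N^4\,4^N)$ nodes.* (Proof B.1.)

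This translation has linkage 1. So Theorem 3.1(b) cannot be improved beyond the constant in its exponent.

### 4.3. Full embeddings of linear size

**Theorem 4.3.** ***NCF** has a full embedding into each of the following classes of choice-set forms. Each embedding sends finite forms of size $N$ to forms of size at most $32N$.*

*(a) One-player forms whose information sets have at most two nodes.*

*(b) Two-player perfect-recall forms whose information sets have at most two nodes.*

*(c) Perfect-information forms, with no bound on the number of players.* (Proof B.2.)

So Theorem 3.1(a) cannot be improved beyond its constant either. Parts (a) and (b) show that SF Corollary 3.5 has no superlinear analog of Corollary 3.2. Part (c) shows that "$o(N)$ players" in Corollary 3.2(b) cannot be relaxed to "$O(N)$ players".

Fullness cannot be added to Theorem 4.2 at any cost in size.

**Proposition 4.4.** *Let $r$ be finite. The finite choice-set forms have no full embedding into the perfect-information forms with at most $r$ players, even if infinite trees are allowed.* (Proof B.3.)

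## 5. Further Remarks

### 5.1. Two features that the lower bound needs

Signalling forms have three moves, and their morphisms may merge choices. Neither feature can be dropped.

**Proposition 5.1.** *The finite forms whose stages are at most 2 have a translation into one-player perfect-information forms with $O(N)$ nodes, where $N$ is the input's size.* (Proof B.4.)

**Proposition 5.2.** *Consider all finite forms, but only the morphisms whose $\iota$, $\tau$, and $\delta$ are injective. This subcategory has a translation into one-player perfect-information forms with $O(N^4)$ nodes.* (Proof B.5.)

Proposition 5.2 also shows that Corollary 3.2 cannot be proved by counting isomorphism classes. There are enough small trees to name all forms, but the names cannot be made compatible with all morphisms.

### 5.2. Future research

[1] The constants in the exponents of Corollary 3.2 and Theorem 4.2 are far apart, and I have not determined the optimal base. [2] Signalling forms have many choices at the root. It would be interesting to find the corresponding trade-off for forms with two choices at each decision node. [3] Theorem 3.3 uses the completeness of preferences, and does not address incomplete preferences.

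## Appendix A. The Lower Bound

The proof uses one published fact about graphs (Bollobás 1988). There is a constant $\eta\in(0,1]$ such that, for every sufficiently large even $n$, some simple 3-regular graph $\Gamma=(V,E)$ on $n$ vertices has the following property.

- [X] Each $V'\subseteq V$ with $|V'|\leq n/2$ is joined to its complement by at least $\eta|V'|$ edges.

Fix such a graph through Lemma A.5. Let $E(v)$ be the set of three edges at $v$.

**Parity systems.** For $b:V\to\{0,1\}$, define a triple system $Y_b$ with message set $E\times\{0,1,*\}$. Its triples are the sets
$$\{(e,\alpha(e))\mid e\in E(v)\},$$
where $v\in V$ and where $\alpha:E(v)\to\{0,1,*\}$ either takes the value $*$ or satisfies $\sum_{e\in E(v)}\alpha(e)\equiv b(v)\pmod2$. Call the messages $(e,*)$ *blanks*. As an index, $0$ denotes the zero function, and a vertex $w$ denotes the indicator function of $\{w\}$.

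**Lemma A.1.** *For each $w\in V$, the forms $J(Y_0)$ and $J(Y_w)$ are not isomorphic.*

*Proof.* As observed in the proof of Corollary 3.2(a), $J(Y)$ determines $Y$ up to isomorphism. So it suffices to distinguish $Y_0$ from $Y_w$.

In any $Y_b$, a blank lies in 18 triples and every other message lies in 14. So isomorphisms preserve blanks. Say that a nonblank message $m$ *fills* a blank $s$ iff there are blanks $s',s''$ such that $\{s,s',s''\}$ and $\{m,s',s''\}$ are both triples. Two distinct edges of $\Gamma$ share at most one vertex. Hence the messages which fill $(e,*)$ are exactly $(e,0)$ and $(e,1)$.

Consider this isomorphically invariant property: one can assign to each blank a message filling it, so that every all-blank triple becomes a triple. It holds in $Y_b$ iff the equations $\sum_{e\in E(v)}x_e\equiv b(v)\pmod 2$, for $v\in V$, have a solution. For $b=0$ they do. For $b=w$ they do not, because each edge occurs in two equations, and so their sum reads $0\equiv1$. □

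**Erasures and flips.** For $D\subseteq E$, let the *erasure* $\rho_D$ fix each message $(e,x)$ with $e\in D$, and send every other $(e,x)$ to $(e,*)$. Say that $b$ and $b'$ *agree inside* $D$ iff $b(v)=b'(v)$ whenever $E(v)\subseteq D$. In that case $\rho_D$ is a homomorphism $Y_b\to Y_{b'}$, since the triples at every other vertex acquire a blank. I write $\rho_D^{b'}$ to display the target. The source will be clear from the argument.

For $P\subseteq E$, let the *flip* $\phi_P$ exchange $(e,0)$ and $(e,1)$ for each $e\in P$, and fix all other messages. If $P$ is the edge set of a path from $w'$ to $w$, then $\phi_P$ is an isomorphism $Y_{w'}\to Y_w$. As functions on messages,
$$\rho_D\rho_{D'}=\rho_{D\cap D'},\qquad\phi_P\rho_D=\rho_D\phi_P,\qquad\phi_P\rho_D=\rho_D\ \text{ if }P\cap D=\varnothing.\tag{2}$$

Now fix a functor $G:\mathbf{Sig}\to\mathbf{NCF}$ whose values are finite forms, and let $\Psi_b=GJ(Y_b)$. An *element* of a form is one of its nodes, choices, or players. For a homomorphism $f$, write $fx$ for the image of the element $x$ under $GJ(f)$. By functoriality, equal composites of homomorphisms act equally on elements.

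**Lemma A.2.** *(a) Each element $x$ of $\Psi_b$ has a set $\sigma(x)\subseteq E$, called its support, such that $\rho_D^bx=x$ iff $\sigma(x)\subseteq D$.*

*(b) Erasures preserve stages. The root has empty support. If $t$ is nonroot, then $\sigma(p(t))\subseteq\sigma(t)$ and $\sigma(q(t))\subseteq\sigma(t)$.*

*(c) Suppose $b$ and $b'$ agree inside $D$. Then $\rho_D^{b'}$ and $\rho_D^b$ are mutually inverse, support-preserving bijections between the elements of $\Psi_b$ and of $\Psi_{b'}$ whose supports lie in $D$.*

*(d) Flips preserve supports.*

*Proof.* (a). Consider the sets $D$ with $\rho_D^bx=x$. They include $E$, and by (2) they are closed under intersection. Let $\sigma(x)$ be the least one. If $\sigma(x)\subseteq D$, then $\rho_D^bx=\rho_D^b\rho_{\sigma(x)}^bx=\rho_{\sigma(x)}^bx=x$.

(b). Shifts are nonnegative and add under composition. The endomorphism $\rho_D^b$ of $\Psi_b$ is idempotent, so its shift is zero. An erasure from $\Psi_b$ to $\Psi_{b'}$, followed by the same erasure back, equals this endomorphism. So its shift is also zero. In particular, $\rho_\varnothing^b$ fixes the root. Finally, by [M1], an endomorphism which fixes $t$ also fixes $p(t)$ and $q(t)$.

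(c). The two maps are mutually inverse on the stated elements by (2) and (a). Let $x'=\rho_D^{b'}x$, where $\sigma(x)\subseteq D$. Then
$$\rho_{\sigma(x)}^{b'}x'=\rho_D^{b'}\rho_{\sigma(x)}^bx=x'.$$
So $\sigma(x')\subseteq\sigma(x)$. The reverse inclusion follows by symmetry.

(d). A flip is an isomorphism and commutes with every erasure by (2). □

The next lemma converts a support into many distinct elements in the image of a larger form.

**Lemma A.3.** *(a) Suppose a node of $\Psi_b$ has a support with $d$ edges. Then there is a signalling form $\Phi$ such that $|\Phi|\leq1250n+3$ and $G\Phi$ has at least $2^d$ nodes.*

*(b) Suppose a player or a shared choice of $\Psi_b$ has nonempty support. Then for each integer $M\geq1$ there is a signalling form $\Phi$ such that $|\Phi|\leq270n+540M+3$ and $\ell(G\Phi)\geq M$.*

*Proof.* Let $S$ be a finite nonempty set of functions $s:E\to\{0,1,2,\dots\}$. For $s\in S$, define
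$$\gamma_s(e,*)=(e,*),\qquad\gamma_s(e,y)=(e,y,s(e))\ \text{ for }y\in\{0,1\}.$$
Let $Y^S=\{\gamma_s(a)\mid s\in S,\ a\in Y_b\}$. Each $\gamma_s$ is a homomorphism $Y_b\to Y^S$. Further, let $\pi_s$ send $(e,y,s(e))$ to $(e,y)$, and send every other message with first coordinate $e$ to $(e,*)$.

*Claim 1: $\pi_{s'}\gamma_s=\rho_{\{e\mid s(e)=s'(e)\}}$. Hence each $\pi_{s'}$ is a homomorphism $Y^S\to Y_b$, and $\pi_s\gamma_s$ is the identity.* The formula follows from the definitions. It shows that $\pi_{s'}$ carries each triple $\gamma_s(a)$ onto an erasure of $a$, which is a triple of $Y_b$.

*Claim 2: If $x$ is an element of $\Psi_b$ and $\gamma_sx=\gamma_{s'}x$, then $s$ and $s'$ agree on $\sigma(x)$.* Applying $\pi_{s'}$ gives $\rho^b_{\{e\mid s(e)=s'(e)\}}x=x$. Now use Lemma A.2(a).

*Claim 3: (a) holds.* Let $S=\{0,1\}^E$ and $\Phi=J(Y^S)$. Each edge carries five messages, so $|Y^S|\leq125n$, and (1) bounds $|\Phi|$. The members of $S$ have $2^d$ distinct restrictions to the node's support. So by Claim 2 the node has at least $2^d$ distinct images in $G\Phi$.

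*Claim 4: (b) holds.* Let $x$ be the player or shared choice, and take $e\in\sigma(x)$. Let $S$ consist of the $M$ functions which vanish off $e$ and satisfy $s(e)<M$. Let $\Phi=J(Y^S)$. Each endpoint of $e$ contributes at most $27M$ triples, and every other vertex contributes at most 27. So (1) bounds $|\Phi|$.

By Claim 2, the $M$ elements $\gamma_sx$ are distinct. If $x$ is a player, they are players. If $x$ is a shared choice, they are shared choices, because $\gamma_s$ has the left inverse $\pi_s$ and so acts injectively on nodes. □

**Colours.** Call a node $t$ of $\Psi_b$ *marked* iff it is nonroot and $\sigma(q(t))=\varnothing$. The *colour* of $t$ records [i] the node $\rho_\varnothing^0t$ of $\Psi_0$, and [ii] whether $t$ is marked. By (2) and Lemma A.2, colours are preserved by flips and by the bijections of Lemma A.2(c).

Call $D\subseteq E$ *small* iff $|D|<\eta n/2$.

**Lemma A.4.** *Suppose every node of $\Psi_0$, and every node of each $\Psi_w$, has small support. Then for some $w\in V$ there is a colour-preserving isomorphism $\theta$ from the tree of $\Psi_0$ onto the tree of $\Psi_w$.*

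*Proof.* The lemma follows from Claim 3 at the root, whose support is empty.

*Claim 1: If $D$ is small, the graph $(V,E\setminus D)$ has a unique component $L(D)$ with more than $n/2$ vertices. If $D\subseteq D'$ are both small, then $L(D')\subseteq L(D)$.* Suppose every component had at most $n/2$ vertices. Each edge leaving a component lies in $D$, and each edge of $D$ leaves at most two components. So summing [X] over the components gives $2|D|\geq\eta n$, a contradiction. Uniqueness and the inclusion hold because two sets of more than $n/2$ vertices must intersect.

*Claim 2: Let $t$ be a node of $\Psi_0$, let $D=\sigma(t)$, and let $w\in L(D)$. Then $t^w=\rho_D^wt$ is a well-defined node of $\Psi_w$, with the same support and colour as $t$.* The component $L(D)$ has more than one vertex, so some edge at $w$ lies outside $D$. Hence $0$ and $w$ agree inside $D$, and Lemma A.2(c) applies.

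*Claim 3: For all such $t$ and $w$, the coloured subtrees rooted at $t$ and at $t^w$ are isomorphic.* Use induction on the number of nodes in the subtree at $t$.

The nodes $t$ and $t^w$ have the same colour. By Lemma A.2(b) and the lemma's hypothesis, each child of either node has a small support $D'\supseteq D$. So fix a small $D'\supseteq D$. It suffices to match the children of $t$ having support $D'$ with the children of $t^w$ having support $D'$, so that matched children have isomorphic coloured subtrees. Choose $w'\in L(D')\subseteq L(D)$. The matching is built in two steps, through $\Psi_{w'}$.

First, (2) gives
$$\rho_{D'}^{w'}t=\rho_{D'}^{w'}\rho_D^0t=\rho_D^{w'}t=t^{w'}.$$
Both bijections of Lemma A.2(c) for $D'$ preserve predecessors. Hence $u\mapsto u^{w'}=\rho_{D'}^{w'}u$ is a bijection from the children of $t$ with support $D'$ onto the children of $t^{w'}$ with support $D'$. By the inductive hypothesis, $u$ and $u^{w'}$ have isomorphic coloured subtrees.

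Second, $w'$ and $w$ both lie in $L(D)$. So they are joined by a path whose edge set $P$ avoids $D$. By (2),
$$\phi_Pt^{w'}=\phi_P\rho_D^{w'}t=\rho_D^wt=t^w.$$
The flip $\phi_P$ acts as an isomorphism $\Psi_{w'}\to\Psi_w$ which preserves supports and colours. So it matches the children of $t^{w'}$ having support $D'$ with the children of $t^w$ having support $D'$, together with their coloured subtrees.

Composing the two steps gives the required matching. The argument also covers the initial step of the induction: if $t$ is terminal, it shows that $t^w$ is terminal without using the inductive hypothesis. □

**Lemma A.5.** *In the situation of Lemma A.4, suppose also that all players and all shared choices of $\Psi_0$ and $\Psi_w$ have empty support. Then $\theta$ is the node map of a form isomorphism $\Psi_0\to\Psi_w$ whose player map is $\iota=\rho_\varnothing^w$.*

*Proof.* By Lemma A.2(c), $\iota$ is a bijection with inverse $\rho_\varnothing^0$.

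*Claim 1: In either form, distinct nonroot nodes $t,u$ satisfy $q(t)=q(u)$ iff both are marked and $q(\rho_\varnothing^0t)=q(\rho_\varnothing^0u)$.* Suppose $q(t)=q(u)$. Then $p(t)\neq p(u)$, so this choice is shared and both nodes are marked. The stated equality follows from [M1]. Conversely, the stated equality says $\rho_\varnothing^0q(t)=\rho_\varnothing^0q(u)$. By Lemma A.2(c), $\rho_\varnothing^0$ is injective on elements with empty support.

*Claim 2: The rule $\delta(q(t))=q(\theta t)$ defines a bijection between the two sets of choices.* By Claim 1, whether two distinct nonroot nodes have the same previous choice depends only on their colours. So $\delta$ is well defined and injective. It is defined everywhere and is surjective because every choice is the previous choice of some node.

*Claim 3: [M2] holds.* Suppose $q(t)$ belongs to $i$ and $q(\theta t)$ belongs to $i'$. Since $t$ and $\theta t$ have the same colour, $\rho_\varnothing^0q(t)=\rho_\varnothing^0q(\theta t)$. This choice belongs both to $\rho_\varnothing^0i=i$ and to $\rho_\varnothing^0i'$. Hence $i=\rho_\varnothing^0i'$, that is, $i'=\iota(i)$.

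Thus $(\iota,\theta,\delta)$ is a morphism consisting of three bijections. By SF Theorem 2.4 it is an isomorphism. □

**Proof A.6** (for Theorem 3.1). Let $\varepsilon=\eta/2600$. If some value of $G$ has infinitely many players then (a) holds, and if some value has infinitely many nodes then (b) holds. So assume that all values are finite.

*Case 1: For some graph $\Gamma$ as above and some $b$, a player or shared choice of $\Psi_b$ has nonempty support.* Hold this graph, and hence $n$, fixed. For large $N$, apply Lemma A.3(b) with
$$M=\lfloor(N-270n-3)/540\rfloor\geq N/600\geq\varepsilon N.$$
This gives (a).

*Case 2: For every such $\Gamma$ and every $b$, all players and shared choices of $\Psi_b$ have empty support.* For large $N$, let $n$ be the largest even integer with $1250n+3\leq N$. Then $n\geq N/1300$. Take a graph on $n$ vertices satisfying [X].

Suppose all nodes of $\Psi_0$ and of each $\Psi_w$ had small support. Then Lemmas A.4 and A.5 would give $\Psi_0\cong\Psi_w$ for some $w$. Since $G$ is a translation, this would contradict Lemma A.1. So some node has a support with at least $\eta n/2\geq\varepsilon N$ edges. Lemma A.3(a) now gives (b). □

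**Proof A.7** (for Theorem 3.3). Apply the preceding lemmas to the functor obtained from $G$ by forgetting preferences. Proof A.6 used the translation property only to contradict the isomorphism of Lemma A.5. So it suffices to show, in Case 2, that this isomorphism and its inverse preserve preferences.

*Claim 1: In $\Psi_b$, each player $i$ is indifferent between each terminal node $z$ and $\rho_\varnothing^bz$.* Use the construction in the proof of Lemma A.3, with $S$ consisting of the constant functions 0 and 1. Exchanging the third coordinates 0 and 1 is an automorphism $\omega$ of $Y^S$, with $\omega\gamma_0=\gamma_1$ and $\omega\gamma_1=\gamma_0$.

Since $i$ has empty support and $\gamma_0\rho_\varnothing=\gamma_1\rho_\varnothing$, the players $\gamma_0i$ and $\gamma_1i$ coincide. Call this player $i^*$. Then $\omega$ fixes $i^*$ and exchanges the terminal nodes $\gamma_0z$ and $\gamma_1z$. By completeness, $i^*$ weakly prefers one of these nodes to the other. Applying $\omega$ gives the reverse weak preference, so $i^*$ is indifferent. Applying $\pi_0$ proves the claim, because $\pi_0\gamma_0$ is the identity and $\pi_0\gamma_1=\rho_\varnothing^b$.

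*Claim 2: In $\Psi_b$, let $i_0=\rho_\varnothing^0i$. Then $z\precsim_iz'$ iff $\rho_\varnothing^0z\precsim_{i_0}\rho_\varnothing^0z'$ in $\Psi_0$.* The forward direction holds because $\rho_\varnothing^0$ acts as a game morphism. For the reverse direction, apply $\rho_\varnothing^b$ to obtain $\rho_\varnothing^bz\precsim_i\rho_\varnothing^bz'$, and use Claim 1.

The isomorphism of Lemma A.5 satisfies $\rho_\varnothing^0\theta z=\rho_\varnothing^0z$ and $\rho_\varnothing^0\iota(i)=\rho_\varnothing^0i$. So Claim 2, at $b=0$ and at $b=w$, gives $z\precsim_iz'$ iff $\theta z\precsim_{\iota(i)}\theta z'$. □

## Appendix B. The Constructions

**Proof B.1** (for Theorem 4.2). By Lemma 4.1 and Section 2.2, it suffices to translate finite structures into rooted trees.

Let $A$ be a finite structure and let $W\subseteq A$ be nonempty. Each enumeration of $W$ turns the four relations restricted to $W$ into a binary string of length $4|W|^2$. Let $\beta(W)$ be the lexicographically least such string. Two subsets have the same string iff they are isomorphic under their restricted relations.

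For a binary string $\beta$, define a tree $B(\beta)$. Its root has one child for each position $h=1,\dots,|\beta|$, and that child has $2h-\beta_h$ terminal children. The isomorphism type of $B(\beta)$ determines $\beta$.

Now define a tree $Q(A)$. For each nonempty $W\subseteq A$, the root has a child which is the root of a copy of $B(\beta(W))$. For each $x\in A\sqcup\{*\}$, the root also carries a three-edge path, called the *stalk* of $x$. All terminal nodes have stage 3, and there are $O(|A|^4\,2^{|A|})$ nodes.

Say that a homomorphism $f$ *embeds* $W$ iff it restricts to an isomorphism from $W$ onto $f(W)$. Let $Q(f)$ send the stalk of $x\in A$ to the stalk of $f(x)$, and the stalk of $*$ to the stalk of $*$. If $f$ embeds $W$, let $Q(f)$ send the copy at $W$ identically onto the copy at $f(W)$. Otherwise, let it send each node of that copy to the node of the same stage on the stalk of $*$.

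*Claim 1: $Q$ is a functor.* Identities are clearly preserved. For composition, it suffices to show that $gf$ embeds $W$ iff $f$ embeds $W$ and $g$ embeds $f(W)$. The reverse direction is immediate. So suppose $gf$ embeds $W$. Then $f$ is injective on $W$ and $g$ is injective on $f(W)$. For $x,y\in W$ and each $j$,
$$xR_jy\ \Rightarrow\ f(x)R'_jf(y)\ \Rightarrow\ gf(x)R''_jgf(y)\ \Rightarrow\ xR_jy.$$
So all three conditions are equivalent, and both restrictions are isomorphisms.

*Claim 2: $Q$ is faithful and keeps non-isomorphic structures non-isomorphic.* The action on stalks determines $f$. Among the stage-1 nodes of $Q(A)$, the one for $W=A$ has strictly the most children. Its subtree determines $\beta(A)$, and hence determines $A$ up to isomorphism.

So $QU$ is a faithful translation. The size bound follows from $|U(\Phi)|\leq2N$. □

**Proof B.2** (for Theorem 4.3). Let $A$ be a structure. A *link* is a triple $\lambda=(j,x,y)$ with $(x,y)\in R_j$. Define a tree $K(A)$ whose root has the elements of $A$ as its children. For each link $\lambda=(j,x,y)$, attach a new path of 2 edges below $x$ and a new path of $j+2$ edges below $y$. Let $\lambda^-$ and $\lambda^+$ be the last decision nodes on these two paths. Their stages are 2 and $j+2$. Since $R_4$ is nonempty, the largest stage in $K(A)$ is exactly 7.

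Make $K(A)$ into a form in three ways.

- (a) Each $\{\lambda^-,\lambda^+\}$ is an information set with one choice. All other information sets are singletons. There is one player.
- (b) Use the same preform. Player 2 moves at the sets $\{\lambda^-,\lambda^+\}$, and player 1 moves elsewhere.
- (c) All information sets are singletons. For each link $\lambda$, a player $\lambda$ moves at $\lambda^-$ and $\lambda^+$. For each $h\in\{0,\dots,5\}$, a player $h$ moves at the remaining decision nodes of stage $h$.

All three have no-absentmindedness, since the only child of $\lambda^-$ or $\lambda^+$ is terminal. So each may be replaced by its isomorphic choice-set form. Form (b) has perfect recall, since player 1 has singleton information sets and player 2 moves once in each play. In all three, every player moves somewhere.

A homomorphism $f:A\to A'$ induces a morphism in each case. It acts as $f$ at stage 1, and sends the two paths of $(j,x,y)$ onto the corresponding paths of $(j,f(x),f(y))$. This defines a faithful functor.

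To prove fullness, take any morphism $(\iota,\tau,\delta)$ from $K(A)$ to $K(A')$. Both trees have largest stage 7, so its shift is zero. Let $f:A\to A'$ be the restriction of $\tau$ to stage 1, and take a link $\lambda=(j,x,y)$.

The nodes $\tau(\lambda^-)$ and $\tau(\lambda^+)$ have the distinct stages 2 and $j+2$. In (a) and (b) they share an information set, and in (c) they share a mover. In each case this forces them to be $\mu^-$ and $\mu^+$ for a link $\mu$ with the same index $j$. Their stage-1 predecessors are $f(x)$ and $f(y)$, so $\mu=(j,f(x),f(y))$. Thus $f$ is a homomorphism.

Every node of $K(A)$ weakly precedes, or is the only child of, some $\lambda^-$ or $\lambda^+$. So $\tau$ is the map induced by $f$. Also $\tau$ determines $\delta$, and it determines $\iota$ because every player moves somewhere. This proves fullness.

By Lemma 4.1, $KU$ is a full embedding. If $|\Phi|=N$ is finite, its image has at most $1+2N+8\cdot3N$ nodes and at most $3N+6$ players. Since $N\geq3$, its size is at most $29N+7\leq32N$. □

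**Proof B.3** (for Proposition 4.4). Take a prime $n>r$. Let $A$ be the integers modulo $n$, with all four relations equal to $\{(x,x+1)\mid x\in A\}$. Its endomorphisms are the $n$ rotations. By Proof B.2, some finite choice-set form therefore has the cyclic group of order $n$ as its endomorphism monoid.

A full embedding would produce a perfect-information form with at most $r$ players and the same monoid. Let $(\iota,\tau,\delta)$ be a generator. Since $n$ is a prime exceeding $r$, $\iota$ is the identity. Hence $\tau$ is not the identity.

Choose a node $t$ of least stage with $\tau(t)\neq t$. Automorphisms fix the root, so $t$ is nonroot, and $t$ and $\tau(t)$ have the same predecessor. Let $\tau'$ agree with $\tau$ on the subtree at $t$ and with the identity elsewhere. Then $\tau'$ preserves predecessors and movers, so by Section 2.2 it determines an endomorphism. But $\tau'(t)=\tau'(\tau(t))$, so that endomorphism is not invertible. This is a contradiction. □

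**Proof B.4** (for Proposition 5.1). Given $\Phi$, build the following tree. The root's children are the players, and each player's children are her information sets. Below an information set $H$, attach a one-edge path for each choice feasible at $H$. For each $t\in H$, also attach a path with three edges if $t$ has a grandchild in $\Phi$, and with two edges otherwise. The tree has $O(|\Phi|)$ nodes.

A morphism sends each information set of $i$ into a unique information set of $\iota(i)$ (SF Proposition 2.2(m)). It carries along that set's choices and nodes, and it preserves having a grandchild. Sending each attached path onto an initial segment of the corresponding path therefore defines a functor.

Suppose two forms, each with stages at most 2, yield isomorphic trees. This gives compatible bijections between their players, information sets, choices, and decision nodes. The roots correspond, because the root is either the only decision node or the only node with a grandchild.

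Choose anew the bijection between the choices feasible at the roots, so that choices leading from the roots to corresponding decision nodes correspond. Then send the result of taking choice $c$ at a decision node $t$ to the result of taking the corresponding choice at the corresponding node. This extends the bijection on decision nodes to an isomorphism of forms. □

**Proof B.5** (for Proposition 5.2). In the tree $Q(U(\Phi))$ of Proof B.1, retain only the stalk of $*$ and the copy at $W=U(\Phi)$. The resulting tree has $O(N^4)$ nodes and still determines $\Phi$ up to isomorphism. Let isomorphisms act identically on the stalk and the copy, and let every other morphism send the whole tree onto the stalk, stage by stage. A composite of injective morphisms is bijective iff both factors are bijective. Hence this is a functor. □
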